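# Convergence of Mixed-Integer Evolution Strategies from Arbitrary Initial Points: Exact Threshold and Tight Runtime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies (ES) that obtain integer variables by rounding usually keep the standard deviations of these variables above a fixed bound. Hamano, Uchida, and Shirakawa analyzed two such algorithms, (1+1)-LB-ES and (1+1)-LUB-ES. They used a lexicographic substitute for the mixed-integer sphere, assumed many integer variables, and started with these variables already optimal. We remove all three restrictions. Let $1/s$ be the target success rate, and let $q$ be the probability that no integer variable mutates at the lower bound. In every dimension and from every non-optimal initial point, (1+1)-LUB-ES reaches small neighborhoods of the optimum of the mixed-integer sphere in finite expected time if and only if $sq>2$. In that case it converges linearly. With $d$ continuous and $\Theta(d)$ integer variables, mutation rate $\Theta(1/d)$, and a standard initialization in a bounded box, the whole run takes $\Theta(d\log(d/\epsilon))$ expected iterations to reach distance $\epsilon$. In contrast, (1+1)-LB-ES converges prematurely with probability one, for all dimensions, all positive lower bounds, and all objectives with bounded sublevel sets.

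## 1 Introduction

Evolution strategies are comparison-based optimizers that adapt a Gaussian mutation distribution during the search. Their runtime in continuous spaces can be studied by drift analysis. Akimoto, Auger, and Glasmachers [1] proved in this way that the (1+1)-ES with the one-fifth success rule needs $\Theta(d\log(1/\epsilon))$ expected iterations on the $d$-dimensional sphere. Later work covers strongly convex functions [13] and smooth nonconvex functions [10].

A common way to handle integer variables is to round some coordinates of each sample and to bound their standard deviations from below [7, 12]. A further rule stops a standard deviation from growing unless its coordinate has mutated successfully [8]. Hamano, Uchida, and Shirakawa [9] modeled these designs by (1+1)-LB-ES and (1+1)-LUB-ES. They proved that the first converges prematurely when both blocks of variables are large. They also proved that the second converges linearly if $sq>2$ and the integer block is large. Both theorems concern the function LexicoSphereInt and assume an optimal integer part at the start. The runtime for the integer variables was left open, and the standard benchmark SphereInt was treated only experimentally.

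Complete runs have been analyzed for other algorithms on mixed-binary problems. Kötzing and Sander [11] give tight bounds for a bilevel algorithm. They also report an analysis by Auger et al. of a (1+1)-EA-ES with a reduced success rule on SphereOneMax, which we know only through their account. These algorithms flip bits at a fixed rate. In (1+1)-LUB-ES the integers are unbounded and each has its own adaptive mutation strength. A success that changes an integer raises that strength, which can in turn suppress successes of the continuous variables.

We strengthen both theorems of [9] and analyze the complete run.

- **Theorem 1** shows that (1+1)-LB-ES almost surely misses the optimum. It needs no condition on the dimensions or the success rule, and it is not specific to spheres. In particular, a smaller positive lower bound, raised in [9] as a possible remedy, does not restore convergence.
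- **Theorem 2** bounds the runtime of (1+1)-LUB-ES on both SphereInt and LexicoSphereInt, from any initial state and in any dimension. It also shows that $sq>2$ is necessary, with failure already at $sq=2$.
- **Theorem 3** gives the tight runtime $\Theta(d\log(d/\epsilon))$ on SphereInt for blocks of comparable size and a bounded initialization.

Our potential has the form introduced in [1], a progress term plus a step-size penalty. As in [9], we add a term for the integer standard deviations. The V-shaped penalty, and the principle that a large step either usually fails or makes progress, appear in He's analysis of continuous problems [10]. Glasmachers [6] used runs of failures to prove premature convergence. Exponential weights for integer coordinates come from the analysis of multi-valued problems [3]; see [5] for unbounded integers. The main new steps are a progress estimate that holds for arbitrary integer standard deviations (Proposition 5) and a bound on how far an integer coordinate can be driven from its optimum (Proposition 6).

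## 2 Formulations

### 2.1 Notation

There are $d\ge1$ continuous and $n\ge1$ integer variables, called $d_{\rm co}$ and $d_{\rm in}$ in [9]. We write $\Phi$ for the standard normal distribution function and $\mathrm{Int}$ for coordinate-wise rounding to the nearest integer. Further, $a^+=\max\{a,0\}$, $a^-=(-a)^+$, and $\log^+a=(\log a)^+$. The history before iteration $t$ is $\mathcal F_t$. In statements about a single iteration we omit $t$ and condition on the current state.

### 2.2 Algorithms

The parameters are $\alpha>1$, $s>1$, and $\sigma_{\rm LB}>0$. Put $b=\log\alpha/(s-1)$ and $\beta=e^{-b}$. A state consists of a point $(m,\mu)\in\mathbb R^d\times\mathbb Z^n$, a step-size $\sigma>0$, and integer standard deviations $\tau_1,\dots,\tau_n\ge\sigma_{\rm LB}$. In the notation of [9], $\tau_i=\sigma\langle D\rangle_i$.

Each iteration draws independent standard normal vectors $\xi$ and $\xi^{\rm in}$ and forms
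$$x=m+\sigma\xi,\qquad z=\mu+\Delta,\qquad \Delta_i=\mathrm{Int}[\tau_i\xi_i^{\rm in}].$$
If $(x,z)$ is no worse than $(m,\mu)$, the iteration is a *success* and $(x,z)$ replaces $(m,\mu)$. Otherwise it is a *failure*. The remaining updates of [9, Algorithms 1 and 2] are as follows.

| Outcome | New $\sigma$ | New $\tau_i$ in LB-ES | New $\tau_i$ in LUB-ES |
|---|---|---|---|
| success, $\Delta_i\ne0$ | $\alpha\sigma$ | $\alpha\tau_i$ | $\alpha\tau_i$ |
| success, $\Delta_i=0$ | $\alpha\sigma$ | $\alpha\tau_i$ | $\tau_i$ |
| failure | $\beta\sigma$ | $\max\{\sigma_{\rm LB},\beta\tau_i\}$ | $\max\{\sigma_{\rm LB},\beta\tau_i\}$ |

A coordinate with standard deviation $\tau$ mutates with probability $\psi(\tau)=2\Phi(-1/(2\tau))$. Define
$$p=\psi(\sigma_{\rm LB}),\quad q=(1-p)^n,\quad p_i=\psi(\tau_i)\ge p,\quad \hat q=\prod_i(1-p_i)\le q.$$
The number of failures needed to bring $\tau_i$ to its lower bound is $k_i=\lceil b^{-1}\log(\tau_i/\sigma_{\rm LB})\rceil$. A success raises $k_i$ by at most $\lceil s-1\rceil\le s$. We put $k=\max_i k_i$ and $\tau_{\max}=\max_i\tau_i$, and write $k_{\rm init}$ for the initial value of $k$.

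### 2.3 Problems

SphereInt is the function $\|x\|^2+\|z\|^2$. LexicoSphereInt ranks points by $\|z\|^2$ and breaks ties by $\|x\|^2$. For both problems, let
$$F_t=r_t^2=\|m_t\|^2+\|\mu_t\|^2,\qquad T_\epsilon=\inf\{t:r_t\le\epsilon\}.$$
The changes proposed in the two blocks are the independent random variables
$$Y=\|x\|^2-\|m\|^2,\qquad Z=\sum_iZ_i,\quad Z_i=z_i^2-\mu_i^2.$$
On SphereInt, an iteration lowers $F$ by the *gain* $g=(Y+Z)^-$. We write $G=\mathbb E[g]$.

Let $\pi$ be the success probability. On both problems $\pi\le1/2$, because strict convexity prevents a nonzero mutation and its negative from both succeeding.

## 3 Analysis

Appendix A states the known results that we use. The propositions are proved in Appendix B and the theorems in Appendix C.

### 3.1 Useful Properties of the Mutation Distribution

The first proposition concerns the integer block. Its second part says that $Z$ has no large atom when an unchanged integer block is unlikely.

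**Proposition 1.**

1. $\Pr(\Delta_i=1)\ge\frac{p_i}{2}\Pr(\Delta_i=0)$ and $\mathbb E\|\Delta\|_1\le1/\hat q$. Moreover, $\psi(\sigma_{\rm LB}/\beta)\ge p^\beta$.
2. $\max_j\Pr(Z=j)\le2(1-\psi(\tau_{\max}))$. For each $\delta>0$ there is $q_\delta>0$, depending only on $\delta$, such that $\hat q<q_\delta$ implies $\max_j\Pr(Z=j)\le\delta$. On SphereInt it then also implies $\pi\le\delta+2G$.

For $\mu_i\ne0$, we call $\Delta_i=-\operatorname{sgn}\mu_i$ the *inward step*. It gives $Z_i\le-|\mu_i|$. Counting only offspring with one inward step and no other integer mutation, we obtain on SphereInt
$$G\ge\frac{\hat q}{4}\,\Pr(Y\le\tfrac12)\sum_ip_i|\mu_i|.\tag{1}$$

The second proposition concerns the continuous block. For $d\ge2$, its second part is essentially [1, Lemma 4.4].

**Proposition 2.**

1. If $0\le2a\|m\|^2<d$, then $\mathbb E[e^{aY^-}]\le(1-2a\|m\|^2/d)^{-1}$.
2. $\mathbb E\log^+(\|m\|/\|x\|)\le C/d$ for an absolute constant $C$.
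3. On SphereInt, $\pi\ge\delta>0$ implies $G\ge c_\delta(\sigma\|m\|+\sigma^2\sqrt d)$, where $c_\delta>0$ depends only on $\delta$.

### 3.2 Premature Convergence of (1+1)-LB-ES

For a constant $A$, call a state *$A$-calm* if the run started there satisfies $\Pr(\sum_t\sigma_t\le A\sigma_0)\ge3/4$. The following criterion applies to both algorithms and to any objective.

**Proposition 3.** Suppose there are positive constants $A,c_1,c_2,\dots$ with the following property. From every reachable state and for every $j$, with probability at least $c_j$, the next iterations form a run of at least $j$ failures that ends in an $A$-calm state. Then, for every $x^*\ne m_0$, we have $\inf_t\|m_t-x^*\|>0$ almost surely.

In (1+1)-LB-ES the ratio $\sigma/\tau_1$ never increases, and it shrinks by the factor $\beta$ at every failure with $\tau_1=\sigma_{\rm LB}$. Such failures keep occurring, which leads to the next theorem.

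**Theorem 1.** Consider (1+1)-LB-ES with any $d,n\ge1$, any parameters, and any initial state. Suppose the ranking is measurable and the points no worse than $(m_0,\mu_0)$ have uniformly bounded integer parts. Then, almost surely, $\sigma_t$ tends to zero geometrically and $m_t$ converges. For every fixed $x^*\ne m_0$,
$$\Pr\Big(\inf_t\|m_t-x^*\|>0\Big)=1.$$

Both problems of Section 2.3 satisfy the hypothesis. Taking $x^*=0$ gives the bound $\inf_t\mathbb E\|m_t\|>0$ of [9, Theorem 1] without its restrictions.

### 3.3 Linear Convergence of (1+1)-LUB-ES and Its Threshold

For the upper bounds we assume
$$sq\ge2(1+\eta)\quad\text{for some }\eta\in(0,1].\tag{2}$$
Under (2), the positive constants $c$ and $C$ depend only on $\alpha,s,\eta$ and may change from line to line.

On SphereInt we define a reference step-size and a reference gain by
$$\sigma^*(F)=\frac{\sqrt F}{d+F},\qquad \frac1{h(F)}=\frac dF+1+\frac{\mathbf 1_{\{F\ge1\}}}{p\sqrt F}.$$
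For a constant $\kappa>0$, the step-size penalty is
$$W=|y|+4k,\qquad y=1+\frac1b\log\frac{\sigma}{\kappa\,\sigma^*(F)}.$$
Let $W'$ be its value after one iteration, computed with the old value of $F$. We always have $W'-W\le5s$.

For a constant $\delta_1>0$, call a state *productive* if at least one of the following holds:

- (P1) $G\ge\delta_1$;
- (P2) $\pi\ge\delta_1$ and $\sigma\ge\delta_1\sigma^*(F)$;
- (P3) $\|\mu\|^2>F/2$ and $\hat q\Pr(Y\le1/2)\ge\delta_1$.

The next two propositions show that every state reduces either the penalty or the objective.

**Proposition 4.** Assume (2). There are $\kappa,\delta_1>0$, depending only on $\alpha,s,\eta$, such that $\mathbb E[W'-W]\le-\eta/2$ in every state that is not productive.

**Proposition 5.** Every productive state satisfies $G\ge c\,h(F)$.

Combining them gives the positive half of the following theorem.

**Theorem 2.** Consider (1+1)-LUB-ES with any $d,n\ge1$ and any initial state, and let $0<\epsilon<r_0$.

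1. Under (2), on SphereInt,
$$\mathbb E[T_\epsilon]\le C\left(d\log\frac{2r_0}{\epsilon}+\Big(r_0^2+\frac{r_0}{p}\Big)\mathbf 1_{\{r_0\ge1\}}+\Big|\log\frac{\sigma_0(d+r_0^2)}{r_0}\Big|+k_{\rm init}\right).\tag{3}$$
2. Under (2), on LexicoSphereInt with $\mu_0=0$,
$$\mathbb E[T_\epsilon]\le C\left(d\log\frac{2r_0}{\epsilon}+\Big|\log\frac{\sigma_0d}{r_0}\Big|+k_{\rm init}\right).\tag{4}$$
For arbitrary $\mu_0$ and $\epsilon<1$, we have $\mathbb E[T_\epsilon]\le Cd\log(1/\epsilon)+C'$, where $C'<\infty$ does not depend on $\epsilon$.
3. On both problems, $\mathbb E[T_\epsilon]\ge c\,d\log^+(\|m_0\|/\epsilon)$ with an absolute constant $c$.
4. On both problems, $sq\le2$ implies $\mathbb E[T_\epsilon]=\infty$ for every $\epsilon<\min\{1,r_0\}$. If $sq<2$, then also $\inf_t r_t>0$ almost surely.

Thus $\mathbb E[T_\epsilon]\in\Theta(d\log(1/\epsilon))$ as $\epsilon\to0$ exactly when $sq>2$. The setting of [9, Theorem 2] is the case of (4) with $d\ge2$ and $n$ sufficiently large.

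### 3.4 Tight Runtime from a Bounded Initialization

Fix $R\ge1$, and let constants now depend on $R$ as well. We assume
$$\frac dR\le n\le Rd,\qquad \frac dR\le\frac1p\le Rd,\qquad \|m_0\|_\infty\le R,\qquad\|\mu_0\|_\infty\le R.\tag{5}$$
For example, $n=d$, $p=1/(d+n)$, and $s=5$ satisfy (2) with $\eta=1/4$.

Under (5), the term $r_0/p$ in (3) can have order $d^{3/2}$. It allows for the possibility that most of $F$ accumulates in one integer coordinate. To improve the bound, we show that this is unlikely.

Call a coordinate *cold* if $\tau_i=\sigma_{\rm LB}$. A coordinate that is not cold is *warm* if it has had exactly one accepted mutation since it was last cold, and *active* if it has had more. Put $L=\lceil\log d\rceil$.

**Proposition 6.** Consider (1+1)-LUB-ES on SphereInt under (2) and (5), with all coordinates initially cold. There is a constant $A$ such that, with probability $1-O(1/d)$, the following hold up to time $d^3$:

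- $\|\mu_t\|_\infty\le AL$;
- cold coordinates mutate only by $\pm1$;
- no coordinate stays active for $L^3/2$ consecutive iterations.

These bounds allow us to give the integer coordinates exponential weights, which yields multiplicative drift. The discrete choice of $\sigma_0$ below is the one used in the corrected version of [9].

**Theorem 3.** Consider (1+1)-LUB-ES on SphereInt under (2) and (5). Suppose all initial $\tau_i$ equal $\sigma_0$, where $\sigma_0=\sigma_{\rm LB}\alpha^{K_0/(s-1)}\le R$ for an integer $K_0\ge0$. Then, for $0<\epsilon\le1/2$,
$$\mathbb E[T_\epsilon]\in O\big(d\log(d/\epsilon)\big).$$
If $\|m_0\|\ge\sqrt d$, for example if $m_0\in[1,3]^d$, then $\mathbb E[T_\epsilon]\in\Theta(d\log(d/\epsilon))$.

## 4 Conclusion

With the $1/s$-success rule, a lower bound on the integer standard deviations alone leads to premature convergence on every problem with bounded sublevel sets. Adding the upper bound gives linear convergence on the mixed-integer sphere from every initial point exactly when $sq>2$. For comparable block sizes and a bounded initialization, the complete run has the same order as the lower bound for the continuous block alone.

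For very unequal block sizes or distant initial points, (3) remains valid, but we have not shown that its $\epsilon$-independent terms are tight. Upper bounds for objectives that couple the two blocks also remain open for this algorithm.

## A Existing Theorems

Besides standard martingale theory [4] and Bernstein's inequality, we use the following results.

**Additive drift.** Let $V_t\ge0$ be adapted and let $T$ be a stopping time. If $\mathbb E[V_{t+1}-V_t\mid\mathcal F_t]\le-c<0$ on $\{t<T\}$, then $\mathbb E[T]\le\mathbb E[V_0]/c$.

**Carbery–Wright inequality [2, Theorem 8].** A nonzero polynomial $P$ of degree at most two in a standard normal vector satisfies $\Pr(|P|\le u\sqrt{\mathbb E[P^2]})\le C\sqrt u$ for all $u>0$. The constant is absolute.

**Kolmogorov–Rogozin inequality [14].** Write $Q(X)=\max_j\Pr(X=j)$. Independent integer-valued variables satisfy $Q(\sum_iX_i)\le C(\sum_i(1-Q(X_i)))^{-1/2}$. The constant is absolute.

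**Maximal inequality.** Let $X_t$ be $\mathcal F_{t+1}$-measurable, let $a_t$ be $\mathcal F_t$-measurable, and suppose $\mathbb E[e^{X_t}\mid\mathcal F_t]\le e^{a_t}$. The maximal inequality for nonnegative supermartingales gives
$$\Pr\Big(\exists t:\sum_{j<t}(X_j-a_j)\ge u\Big)\le e^{-u}.\tag{6}$$
Now let the $X_t$ be indicators with conditional means $\bar X_t$, and apply (6) to $\pm X_t$. With probability at least $1-2e^{-u}$, all partial sums satisfy
$$\sum X_t\le2\sum\bar X_t+u,\qquad \sum\bar X_t\le2\sum X_t+2u.\tag{7}$$

## B Proofs of Propositions

### B.1 Proofs about the Mutation Distribution

**Proof of Proposition 1.** The function $u\mapsto\log(2\Phi(-u))$ is concave and vanishes at $0$. Hence $\psi(\tau/a)\le\psi(\tau)^a$ for $a\ge1$. This gives $\psi(\sigma_{\rm LB}/\beta)\ge p^\beta$, and for $j\ge1$,
$$\Pr(|\Delta_i|\ge j)=\psi\big(\tau_i/(2j-1)\big)\le p_i^{2j-1}.$$
Therefore $\Pr(\Delta_i=1)\ge(p_i-p_i^3)/2\ge p_i(1-p_i)/2$. Also
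$$\mathbb E\|\Delta\|_1\le\sum_i\frac{p_i}{1-p_i}\le\prod_i\Big(1+\frac{p_i}{1-p_i}\Big)=\frac1{\hat q}.$$

Each value of $Z_i$ arises from at most two values of $\Delta_i$, and the most likely value of $\Delta_i$ is $0$. Thus $Q(Z)\le Q(Z_i)\le2(1-p_i)$ for every $i$.

To find $q_\delta$, we may therefore assume $1-p_i>\delta/2$ for all $i$. The values $\Delta_i=0$ and $\Delta_i=1$ give different values of $Z_i$, so $1-Q(Z_i)\ge\Pr(\Delta_i=1)\ge\delta p_i/4$. Moreover $\log(1/\hat q)\le(2/\delta)\sum_ip_i$. Hence $\sum_i(1-Q(Z_i))\ge(\delta^2/8)\log(1/\hat q)$, and the Kolmogorov–Rogozin inequality supplies $q_\delta$.

Finally, given $Y$, at most one value of $Z$ yields a success with $g<1/2$. Thus $\pi\le Q(Z)+2G$. ∎

**Proof of Proposition 2.** The first two parts are trivial for $m=0$. Otherwise let $\gamma$ be the squared cosine of the angle between $m$ and $\xi$. Minimizing over the line through $m$ in direction $\xi$ gives $\|x\|^2\ge(1-\gamma)\|m\|^2$, so $Y^-\le\gamma\|m\|^2$. We have
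$$\mathbb E[\gamma^j]=\frac{(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le j!\,(2/d)^j.$$
Summing the exponential series proves part 1.

Let $X=\log^+(\|m\|/\|x\|)$. If $X>u\ge1$, the normal variable $\langle x,m\rangle/\|m\|^2$ lies in $[-e^{-u},e^{-u}]$. This variable has mean $1$, so its density on that interval is bounded by an absolute constant. Hence $\mathbb E[X^2]\le C$. On $\{\gamma\le3/4\}$ we have $X\le2\gamma$, and $\Pr(\gamma>3/4)\le C/d^2$. The Cauchy–Schwarz inequality gives part 2.

For part 3, put $\varrho=\sigma\|m\|+\sigma^2\sqrt d$. Then $\operatorname{Var}Y=4\sigma^2\|m\|^2+2\sigma^4d\ge\varrho^2$. Condition on $Z$ and apply the Carbery–Wright inequality to obtain $\Pr(|Y+Z|\le u\varrho)\le C\sqrt u$. Choosing $C\sqrt u=\delta/2$ gives $G\ge u\varrho\delta/2$. ∎

### B.2 Proof of the Criterion for Premature Convergence

**Proof of Proposition 3.** Start from an $A$-calm state. The expectation of
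$$\sum_t\sigma_t\|\xi_t\|\,\mathbf 1_{\{\sum_{j\le t}\sigma_j\le A\sigma_0\}}\tag{8}$$
is at most $A\sigma_0\sqrt d$, because each indicator is determined before $\xi_t$ is drawn. By Markov's inequality, with probability at least $1/2$ the entire future path of $m$ has length at most $4A\sigma_0\sqrt d$.

Now consider the original run. Almost surely $m_t\ne x^*$ for all $t$. Put $\rho_t=\sigma_t/\|m_t-x^*\|$. Treating failures and successes separately gives
$$\mathbb E[\sqrt{\rho_{t+1}}\mid\mathcal F_t]\le\sqrt{\beta\rho_t}+\sqrt\alpha\,\sup_{a\in\mathbb R}\mathbb E|a+\mathcal N(0,1)|^{-1/2}.$$
The supremum is finite, so $\sup_t\mathbb E\sqrt{\rho_t}<\infty$. By Fatou's lemma, $\liminf_t\rho_t<\infty$ almost surely.

Let $E=\{\inf_t\|m_t-x^*\|>0\}$. If $4A\sqrt d\,\beta^j\rho_t\le1/2$, the hypothesis and the first paragraph give $\Pr(E\mid\mathcal F_t)\ge c_j/2$. Thus $\limsup_t\Pr(E\mid\mathcal F_t)>0$ almost surely. By Lévy's zero–one law this conditional probability converges to $\mathbf 1_E$. Hence $\Pr(E)=1$. ∎

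### B.3 Proofs in the Analysis of (1+1)-LUB-ES

**Proof of Proposition 4.** Set
$$\delta=\frac{\eta}{100s},\qquad \kappa=\frac{\delta^2}6,\qquad q_*=\min\{q_\delta,2/s\},\qquad \delta_1=\min\{\delta q_*/8,\ \kappa\beta^s\}.$$
By (2), $q_*<q$. With $F$ held fixed, a success raises $y$ by $s-1$ and a failure lowers it by $1$. Consider a state that is not productive.

*Case 1: $y\ge1$.* Since (P2) fails, $\pi<\delta$. A failure lowers $W$ by at least $1$. The drift is at most $-(1-\delta)+5s\delta\le-1/2$.

*Case 2: $y<1$ and $\hat q<q_*$.* Then $k\ge1$. Since (P1) fails, Proposition 1 gives $\pi\le2\delta$. A failure lowers $W$ by at least $3$. The drift is at most $-3(1-2\delta)+10s\delta\le-1/2$.

*Case 3: $y<1$ and $\hat q\ge q_*$.* Now $\sigma<\kappa\sigma^*(F)$, so $\mathbb E|Y|\le2\sigma\|m\|+\sigma^2d\le3\kappa$. Thus $\Pr(|Y|>1/2)\le\delta$. Since (P3) fails, $\|m\|^2\ge F/2$, and hence $\sigma d/\|m\|\le\sqrt2\kappa$. It follows that
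$$\Pr(Y\le0)\ge\Phi(-\sqrt\kappa)-\Pr\Big(\frac{\sigma\|\xi\|^2}{2\|m\|}>\sqrt\kappa\Big)\ge\frac12-2\sqrt\kappa\ge\frac12-\delta.$$
Consequently $\pi\ge\hat q(1/2-\delta)\ge\delta_1$. Since (P2) fails, $y<1-s$. The drift of $|y|$ is therefore exactly $1-s\pi$.

The value $k$ can rise only in a success with $\Delta\ne0$. Such a success requires $Y\le-1$ or a mutation of some coordinate with $\mu_i\ne0$. By (1), its probability is at most
$$\delta+\sum_ip_i|\mu_i|\le\delta+8G/q_*\le2\delta.$$
If $k=0$, then $\hat q=q$, and the drift of $W$ is at most
$$1-sq(1/2-\delta)+8s\delta\le-\eta+9s\delta\le-\eta/2.$$
If $k\ge1$, then $k$ falls with probability at least $1/2$. The drift is then at most $1-2+8s\delta\le-1/2$. ∎

**Proof of Proposition 5.** Under (P1), use $h\le1$. Under (P3), we have $F\ge1$, and (1) gives $G\ge cp\sqrt F\ge c\,h(F)$.

Assume (P2). If $\|m\|^2\ge F/2$, Proposition 2 gives
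$$G\ge c\,\sigma^*(F)\sqrt F=\frac{cF}{d+F}\ge c\,h(F).\tag{9}$$
So let $\|\mu\|^2>F/2$. Then $F\ge1$ and $h(F)\le\min\{1,F/d,p\sqrt F\}$. If $\hat q<q_{\delta_1/2}$, Proposition 1 gives $G\ge\delta_1/4$.

We may thus assume $\hat q\ge q_{\delta_1/2}$, so that $\mathbb E\|\Delta\|_1\le C$. Choose a constant integer $K$ for which the event
$$E=\{\text{success},\ \|\Delta\|_1\le K\}$$
has probability at least $\delta_1/2$. The set $J=\{i:p_i\ge\delta_1/4\}$ has at most $C$ elements. There are three cases.

*Some $i\in J$ has $|\mu_i|>K$.* Since $\delta_1/4\le p_i\le1-q_{\delta_1/2}$, the value $\tau_i$ lies in a fixed compact subset of $(0,\infty)$. Every value of $\Delta_i$ in $[-K-1,K+1]$ therefore has probability at least $c$. Map each outcome in $E$ to the outcome with $\Delta_i$ replaced by $\Delta_i-\operatorname{sgn}\mu_i$. This map is injective, lowers $Z$ by at least $1$, and loses at most a constant factor in probability. Hence $G\ge c$.

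*All $i\in J$ have $|\mu_i|\le K$, and $\|\mu\|_1\ge2K|J|$.* For $i\notin J$ we have $\Pr(E,\Delta_i=0)\ge\delta_1/4$. If $\mu_i\neq 0$, replace $\Delta_i=0$ by the inward step. Proposition 1 then gives
$$\mathbb E\big[g\,\mathbf 1_{\{\Delta_i\ne0,\ \|\Delta\|_1\le K+1\}}\big]\ge p\,|\mu_i|\,\delta_1/8.$$
Sum over $i\notin J$. Each outcome is counted at most $K+1$ times, so $(K+1)G\ge p\delta_1\|\mu\|_1/16$. Hence $G\ge cp\sqrt F$.

*$\|\mu\|_1<2K|J|$.* Then $F\le C$. If $\Pr(Y\le1/2)\ge1/2$, inequality (1) gives $G\ge cp\sqrt F$. Otherwise
$$\tfrac14\le\mathbb E|Y|\le2\sqrt d\,(\sigma\|m\|+\sigma^2\sqrt d).$$
Proposition 2 then gives $G\ge c/\sqrt d\ge cF/d$. ∎

**Proof of Proposition 6.** Put $M=AL$, with $A\ge1$ to be chosen at the end. Throughout, $d$ is sufficiently large in terms of all constants, including $A$. The constants $K,j_0,B,\tau_*,C_0,C_1,C_2$ below do not depend on $A$. Note that $\|\mu_t\|_1\le F_t\le F_0=O(d)$.

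Since $\log\psi(\tau)\sim-1/(8\tau^2)$ as $\tau\to0$, we have
$$\sigma_{\rm LB}=\Theta(L^{-1/2}),\qquad p_w:=\psi(\alpha\sigma_{\rm LB})=d^{-1/\alpha^2+o(1)},\qquad \psi(\sigma_{\rm LB}/3)=d^{-9+o(1)}.$$
A warm coordinate mutates with probability at most $p_w$.

An *activation* is a change from warm to active. An *episode* begins with an iteration in which an activation occurs while no coordinate is active. It lasts until again no coordinate is active. Its *participants* are the coordinates activated during it.

*Step 1: six likely events.* We show that (a)–(f) below hold up to time $d^3$ with probability $1-O(1/d)$. We use (6) and (7) with $u=6L$, together with union bounds over starting times or coordinates. A *window* is a set of consecutive iterations.

**(a)** *Cold coordinates mutate only by $\pm1$, and at most $25L^2$ coordinates are warm at any time.*

The first claim fails with probability at most $d^3n\,\psi(\sigma_{\rm LB}/3)$. In a given iteration, at least $L$ cold coordinates mutate with probability at most $(np)^L/L!=d^{-\omega(1)}$. By (7) and $\pi\le1/2$, each window of length $25L$ contains at least $s$ failures. A coordinate cannot stay warm through $s$ failures, which proves the second claim.

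**(b)** *Each window of length $L^3$ contains at most $K=\lceil7\alpha^2\rceil$ activations.*

As long as (a) holds, the window offers at most $25L^5$ opportunities for a warm coordinate to mutate. Each has conditional probability at most $p_w$. The probability of $K$ such mutations is at most $(25L^5p_w)^K\le d^{-6}$.

**(c)** *In each window of length $\ell$, we have $\sum_tI_t\le C_0\ell+6ML$, where*
$$I=Y^-+2\sum_{i\text{ cold}}\min\{|\mu_i|,M\}\,\mathbf 1_{\{\Delta_i\ne0\}}.$$

Independence and Proposition 2 give
$$\mathbb E[e^{I/M}]\le\Big(1-\frac{2F_0}{dM}\Big)^{-1}\exp\Big(\frac{7p\|\mu\|_1}{M}\Big)\le e^{C_0/M}.$$
Now apply (6).

Set $B=2s(C_0+1)$, and choose a constant $\tau_*$ with $2(B+1)(1-\psi(\tau_*))\le1/(4s)$. Call an iteration *high* if $\tau_{\max}\ge\tau_*$ at its start, and *low* otherwise.

**(d)** *Each window of length $\ell$ contains at most $\ell/(2s)+6L$ high successes with $g\le B$.*

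Given $Y$, at most $B+1$ values of $Z$ yield such a success. By Proposition 1, its conditional probability is at most $1/(4s)$. Apply (7).

**(e)** *At most $L^2$ of the first $L^3$ iterations of any episode are low.*

The first iteration of an episode is low. After it, start a *trial* at each low iteration that does not belong to an earlier trial. A trial ends at the first activation, the first accepted mutation of an active coordinate, or the end of the episode. Call it *final* if it ends with an activation or with the end of the episode.

As long as (b) holds, at most $K$ coordinates are active. After $j$ failures within a trial, some active coordinate therefore mutates with probability at most $K\psi(\beta^j\tau_*)$ per iteration. A failure has probability at least $1/2$. So each trial is final with conditional probability at least
$$\prod_{j\ge0}\big(1+2K\psi(\beta^j\tau_*)\big)^{-1},$$
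which is a positive constant.

By (b), at most $K+1$ of the trials completed within the first $L^3$ iterations are final. Applying (7) to the sequence of trials shows that there are $O(L)$ trials. Each contains at most $\lceil b^{-1}\log(\tau_*/\sigma_{\rm LB})\rceil=O(\log L)$ failures. Every low iteration fails with probability at least $1/2$, so (7) bounds the number of low iterations by $O(L\log L)\le L^2$.

**(f)** *Each coordinate has at most $7L$ accepted mutations that start from a cold state and increase $|\mu_i|$.*

Such an *outward move* requires $Y+\sum_{j\ne i}Z_j\le-1$. This event is independent of $\Delta_i$, and together with $\Delta_i=0$ it implies $g\ge1$. Therefore
$$\Pr(\text{outward move of }i)\le\frac p{1-p}\Pr(g\ge1)\le2p\Pr(g\ge1).\tag{10}$$
At most $F_0$ iterations have $g\ge1$. By (7), $\sum_t\Pr(g_t\ge1\mid\mathcal F_t)\le2F_0+12L$. A second application of (7) bounds the number of outward moves by $4p(2F_0+12L)+6L\le7L$.

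*Step 2: one episode.* Assume (a)–(f). Consider the first $\ell\le L^3$ iterations of an episode starting at time $t_0$. Suppose $\|\mu\|_\infty\le M$ at the start of each of them. Let $J$ be the set of coordinates activated in these iterations, so $|J|\le K$. Put $H_t=\sum_{i\in J}\mu_{t,i}^2$.

In a success, every mutated coordinate outside $J$ is cold and moves by $\pm1$. It therefore satisfies $-Z_i\le2|\mu_i|$. Thus $H_{t+1}-H_t\le I_t-g_t$, and this also holds in a failure.

Consider a maximal run of high iterations among these $\ell$, with $S$ successes and $f$ failures. It starts with $\tau_{\max}<\alpha\tau_*$ and ends with $\tau_{\max}\ge\beta\tau_*>\sigma_{\rm LB}$. Hence $\beta\le\alpha^{S+1}\beta^f$, which gives $S+f\le s(S+1)$.

Each such run follows a low iteration. By (e), there are thus at least $\ell/s-2L^2$ high successes. By (d), at least $\ell/(2s)-3L^2$ of them have $g>B$. Together with (c) and the choice of $B$, this gives
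$$H_{t_0+\ell}\le H_{t_0}+C_1ML-\ell,\qquad C_1=6+3B.\tag{11}$$
In particular $\ell\le KM^2+C_1ML<L^3/2$. Episodes are therefore shorter than $L^3/2$ as long as $\|\mu\|_\infty\le M$.

*Step 3: chains of episodes.* The *generation* of an episode is one plus the largest generation of an earlier episode that shares a participant with it. It is one if there is no such episode. Let $\omega$ be the first time at which one of (a)–(f) has been violated or $\|\mu\|_\infty>M$, capped at $d^3$. Let $N_j$ count the episodes of generation $j$ completed before $\omega$.

Consider a participant at the end of such an episode. Before its next activation and before $\omega$, it makes at most $7L$ outward moves. It hence makes at most $M+7L$ accepted inward steps, and passes through $O(L)$ warm periods. A warm period has conditional expected length at most $2s$. It thus ends in an activation with conditional probability at most $2sp_w$.

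Every episode of generation $j+1$ contains the next activation of a participant of an episode of generation $j$. Therefore $\mathbb E[N_{j+1}]\le O(Lp_w)\,\mathbb E[N_j]$. Since $N_1\le d^3$, we get $\mathbb E[N_{j_0}]\le1/d$ for $j_0=\lceil6\alpha^2\rceil+1$.

*Step 4: conclusion.* Assume (a)–(f) and $N_{j_0}=0$. Then every episode begun before $\omega$ has generation at most $j_0$, counting participants up to time $\omega$. Define
$$a_0=R,\qquad a_{j+1}=\big(K(a_j+7L)^2+C_1ML\big)^{1/2}.$$
Outside the episodes in which it participates, a coordinate increases $|\mu_i|$ only by outward moves. By (f), (11), and induction, an episode of generation $j$ keeps the coordinates it has activated within $|\mu_i|\le a_j$. Hence, for all $t\le\omega$,
$$\|\mu_t\|_\infty\le a_{j_0}+7L\le C_2\sqrt{ML}.$$
Choose $A>C_2^2$. The right-hand side is then less than $M$, which forces $\omega=d^3$. All three claims follow. ∎

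## C Proofs of the Main Theorems

**Proof of Theorem 1.** Let $R$ bound the first integer coordinate, in absolute value, of all points no worse than the initial one. A success requires $|\Delta_1|\le2R$. The probability $a(\tau_1)$ of this event is less than $1$, decreasing in $\tau_1$, and $O(1/\tau_1)$.

Call a failure with $\tau_1=\sigma_{\rm LB}$ a *reset*. From any state, a reset occurs before the next success with probability at least
$$c_0=\big(1-a(\sigma_{\rm LB})\big)\prod_{j\ge0}\big(1-a(\sigma_{\rm LB}\beta^{-j})\big)>0.$$
In particular, $\tau_1$ reaches $\sigma_{\rm LB}$ almost surely.

Start from a state with $\tau_1=\sigma_{\rm LB}$. Divide the run into stretches $j=0,1,\dots$, each ending with a reset. The number $S_j$ of successes in stretch $j$ satisfies $\Pr(S_j\ge i)\le(1-c_0)^i$, conditionally on the earlier stretches. Every failure other than a reset lowers $k_1$, so the stretch has at most $(s+1)(S_j+1)$ iterations.

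The ratio $\sigma/\tau_1$ never increases, and each reset multiplies it by $\beta$. Thus $\sigma\le\alpha^{S_j}\beta^j\sigma_0$ throughout stretch $j$. For sufficiently small $\theta\in(0,1)$,
$$\mathbb E\Big[\Big(\sum_t\sigma_t/\sigma_0\Big)^\theta\Big]\le\sum_j\beta^{j\theta}\,\mathbb E\Big[\big((s+1)(S_j+1)\alpha^{S_j}\big)^\theta\Big]<\infty,$$
uniformly over these starting states. They are therefore all $A$-calm for a single $A$.

The hypothesis of Proposition 3 now holds with $c_j=c_0(1-a(\sigma_{\rm LB}))^j$. This proves the claim about $x^*$.

The geometric tails also give $S_j=O(\log j)$ and $\sum_{i\le j}S_i=O(j)$ almost surely. Hence $\sigma_t$ decays geometrically. The sum (8) is almost surely finite for every integer $A$, so $\sum_t\sigma_t\|\xi_t\|<\infty$ and $m_t$ converges. ∎

**Proof of Theorem 2.**

*Part 1.* Define
$$U(F)=d\log F+F+\frac{2\sqrt F}{p}\mathbf 1_{\{F\ge1\}}.$$
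For $0<F'\le F$, checking each term gives
$$U(F)-U(F')\ge\frac{F-F'}{h(F)},\qquad U(F)-U(F')\ge\log\frac F{F'}.$$
Let $\hat F=\max\{F,\epsilon^2/2\}$. Before $T_\epsilon$ we have $\hat F=F$, and an iteration lowers $\hat F$ by at least $g/2$. Use the potential
$$V=U(\hat F)-d\log(\epsilon^2/2)+vW\ge0,$$
where $W$ is evaluated at $\hat F$ and $0<v\le b$.

The derivative of $\log\sigma^*$ with respect to $\log F$ lies in $(-1/2,1/2)$. The decrease of $\hat F$ therefore changes $vW$ by at most half the decrease of $\log\hat F$. This is at most half the decrease of $U$. Hence the drift of $V$ before $T_\epsilon$ is at most
$$-\frac{G}{4h(F)}+v\,\mathbb E[W'-W].$$
In productive states this is at most $-c+5sv$, by Proposition 5. In all other states it is at most $-v\eta/2$, by Proposition 4. For a small constant $v$, additive drift gives (3).

*Part 2.* Call a state *locked* if $\mu=0$ and, on SphereInt, also $\|m\|<1$. Locked states stay locked. In them, an iteration succeeds exactly when $\Delta=0$ and $Y\le0$, on both problems. These dynamics are invariant under a common scaling of $m$ and $\sigma$ with the $\tau_i$ unchanged. Scaling to $r_0=1/2$ and applying (3) gives (4).

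For arbitrary $\mu_0$, let $\nu$ be the first time with $\mu=0$. Before $\nu$, the quantity $\|\mu\|^2+2\|\mu\|/p$ never increases. Its expected decrease is at least $\mathbb E[Z^-](1+1/(p\|\mu\|))$. Single inward steps give $\mathbb E[Z^-]\ge\hat qp\|\mu\|/2$.

Take $\delta$ and $q_*$ from the proof of Proposition 4. If $\hat q\ge q_*$ or $\mathbb E[Z^-]\ge\delta$, the expected decrease is at least $c$. Otherwise $k\ge1$ and $\pi\le\Pr(Z=0)+\mathbb E[Z^-]\le2\delta$, so $k$ has drift at most $-1/2$. Adding a small multiple of $k$ to the potential yields
$$\mathbb E[\nu]\le C\big(\|\mu_0\|^2+\|\mu_0\|/p+k_{\rm init}\big).$$

Up to time $\nu$, both $|\log\sigma|$ and $k$ grow by $O(\nu)$. Moreover,
$$\log(1+\|m_\nu\|)\le\log(1+\|m_0\|)+\log^+\sigma_0+\nu\log\alpha+\sum_{t<\nu}\log(1+\|\xi_t\|).$$
The right-hand side has finite mean by Wald's identity. If $\|m_\nu\|>\epsilon$, apply (4) at time $\nu$ and use $|\log\|m_\nu\||\le\log(1+\|m_\nu\|)+\log(1/\epsilon)$. Taking expectations proves the claim.

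*Part 3.* We may assume $\mathbb E[T_\epsilon]<\infty$ and $\|m_0\|>\epsilon$. Then
$$\log(\|m_0\|/\epsilon)\le\sum_{t<T_\epsilon}\log^+(\|m_t\|/\|x_t\|).$$
By Proposition 2, the right-hand side has mean at most $C\,\mathbb E[T_\epsilon]/d$.

*Part 4.* In a locked state, $\pi\le q/2$.

Suppose first that $sq<2$. For small $\theta\in(0,1)$ we have $(q/2)\alpha^\theta+(1-q/2)\beta^\theta<1$, because the derivative at $\theta=0$ is $b(sq/2-1)<0$. Thus $\mathbb E[(\sum_t\sigma_t/\sigma_0)^\theta]$ is bounded uniformly over locked starting states. They are all $A$-calm for a single $A$. A run of $j$ failures has probability at least $2^{-j}$.

At the first locked time, $m\ne0$ almost surely. Applying Proposition 3 from that time gives $\inf_tr_t>0$. If no locked state is reached, then $r_t\ge1$ for all $t$.

Now suppose only that $sq\le2$. In locked states put $w=(\|m\|-\epsilon)/\sigma$ and $\varphi(w)=\log(w^++a)$, with $a\ge1$. A failure replaces $w$ by $w/\beta$. A success replaces it by at least $(w-\|\xi\|)/\alpha$. For $w\ge a$, splitting at $\|\xi\|=w/2$ gives
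$$\mathbb E\Big[\varphi\Big(\frac w\alpha\Big)-\varphi\Big(\frac{w-\|\xi\|}\alpha\Big)\Big]\le\mathbb E\frac{\|\xi\|}{(w-\|\xi\|)^++a}\le\frac{4d}w.$$
Since $\pi\le1/s$, the next value $w'$ satisfies
$$\mathbb E[\varphi(w')]\ge\Big(1-\frac1s\Big)\varphi(we^{b})+\frac1s\varphi(we^{-(s-1)b})-\frac{4d}w\ge\varphi(w)+\frac{ca-4d}{w}.$$
For the last inequality, note that the two exponents have weighted mean zero. Between them, $u\mapsto\log(we^u+a)$ has second derivative at least $ca/w$, with $c$ depending only on $\alpha$ and $s$.

Fix $a$ so large that $ca\ge4d$. Start from $w_0>a$, and let $\nu$ be the first time with $w<a$. Then $\varphi(w_{t\wedge\nu})$ is a nonnegative submartingale bounded by $\varphi(w_0)+b\nu$. If $\mathbb E[\nu]$ were finite, dominated convergence would give
$$\log(2a)<\varphi(w_0)\le\mathbb E[\varphi(w_\nu)]\le\log(2a),$$
which is impossible. Since $T_\epsilon\ge\nu$, the expected hitting time from such a state is infinite.

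It remains to reach such a state before $T_\epsilon$ with positive probability. If the initial state is not locked, the first offspring has $z=0$ and $\epsilon<\|x\|<1$ with positive probability, and is then accepted. From a locked state with $\|m\|>\epsilon$, a finite run of failures makes $w>a$. ∎

**Proof of Theorem 3.** The lower bound follows from part 3 of Theorem 2. For bounded $d$, the upper bound follows from (3). Let $d$ be large.

*Step 1: reaching a cold state.* We have $K_0=O(\log L)$. Consider one of the first $K_0$ iterations, and suppose that all earlier ones failed. Then all $\tau_i$ equal some $\tau\in[\sigma_{\rm LB}/\beta,R]$. By Proposition 1, $\Lambda:=n\psi(\tau)\ge cd^{1-\beta}$.

Put $\tilde Z_i=Z_i\mathbf 1_{\{|\Delta_i|\le2R\}}$. Then $Z_i\ge\tilde Z_i$ and $|\tilde Z_i|\le8R^2\mathbf 1_{\{\Delta_i\ne0\}}$. By symmetry, $\mathbb E[\tilde Z_i]\ge2\Pr(\Delta_i=1)\ge c\psi(\tau)$. Bernstein's inequality gives $\Pr(Z\le c\Lambda/2)\le e^{-\Omega(\Lambda)}$. Proposition 2 gives $\Pr(Y^-\ge c\Lambda/2)\le e^{-\Omega(\Lambda)}$.

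Thus, with probability $1-O(1/d)$, all $K_0$ iterations fail, after which all coordinates are cold. On the exceptional event, (3) bounds the remaining time by $O(d^{3/2}+d\log(d/\epsilon))$. We may therefore assume that the run starts with all coordinates cold.

*Step 2: weights.* Let $M=AL$, with $A$ from Proposition 6. Let $\zeta$ be the first time at which one of its three claims is violated, capped at $d^3$. Put $\nu=\min\{T_{1/2},\zeta\}$.

Set $\theta=\sqrt{p_w}$ and $\lambda=1/(5\alpha^2A)$, so that $e^{\lambda M}\le p_w^{-1/4}$. Define $\Gamma=\sum_i\phi_i$, where
$$\phi_i=\begin{cases}(1+\theta k_i)e^{\lambda|\mu_i|}-1&\text{if $i$ is cold or warm},\\ (2-j/L^3)\,e^{\lambda M}&\text{if $i$ has been active for $j$ iterations}.\end{cases}$$
Before $\nu$ we have $\Gamma\ge\lambda^2\|\mu\|^2/2$.

When computing the drift, we leave $\phi_i$ unchanged if a cold coordinate jumps by more than one. Such a jump triggers $\zeta$, at which time the potential below is set to zero anyway.

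Let $\chi=1$ if (P2) or (P3) holds, and $\chi=0$ otherwise. If $\chi=1$, then $\Pr(Y+Z\le1/2)\ge\delta_1$. Before $\nu$, the three kinds of coordinates behave as follows.

- *Active.* The weight falls by at least $e^{\lambda M}/L^3\ge p\phi_i$, whether the coordinate stays active or becomes cold.
- *Warm.* A failure lowers the weight by $\theta e^{\lambda|\mu_i|}$, and an activation raises it by at most $2e^{\lambda M}$. The drift is at most $-\theta e^{\lambda|\mu_i|}/2+2p_w^{3/4}\le-p\phi_i$.
- *Cold.* If $\mu_i\ne0$ and $\chi=1$, Proposition 1 shows that the inward step is accepted with probability at least $(p/2)(\delta_1-p)$. An accepted inward step lowers the weight by at least $ce^{\lambda|\mu_i|}$, because $\theta=o(1)$. By (10), an outward move has probability at most $2pG$. It raises the weight by at most $3(\phi_i+1)$.

Cold coordinates with $\mu_i=0$ have weight zero. Summing over all coordinates, the drift of $\Gamma$ is at most
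$$-cp\chi\Gamma+6pG(\Gamma+n).$$

*Step 3: the potential.* Put $\hat F=\max\{F,1/8\}$ and $\Psi=\Gamma+(12pn+2)\hat F\ge1/4$. Before $\nu$, the expected decrease of $\hat F$ is at least $G/2$. The drift of $\Psi$ is thus at most $-cp\chi\Gamma+6pG\Gamma-G$. By concavity of the logarithm, the drift of $p^{-1}\log(4\Psi)+14\hat F$ is at most
$$-G-\frac{c\chi\Gamma+G/p}{\Psi}.\tag{12}$$

This is never positive. Since $pn=O(1)$, it is at most a negative constant in every productive state:

- Under (P1), use the term $-G$.
- If $\chi=1$ and $\|\mu\|^2>F/2$, then $\Gamma\ge\lambda^2F/4$, so $\Gamma/\Psi\ge c$.
- Otherwise (P2) holds with $\|m\|^2\ge F/2$. Then (9) and $F=O(d)$ give $G/p\ge cF$. The numerator in (12) is therefore at least $c\Psi$.

Before $\nu$, let
$$V=p^{-1}\log(4\Psi)+14\hat F+\log(8\hat F)+vW\ge0,$$
with $W$ evaluated at $\hat F$. Set $V=0$ from time $\nu$ on, which only lowers the drift. For $v\le b$, the term $\log(8\hat F)$ compensates for the dependence of $W$ on $\hat F$.

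By (12) and Proposition 4, a small constant $v$ gives drift at most $-c$ in every state before $\nu$. Initially $\Psi=O(d)$ and $W=O(\log d)$. Additive drift therefore gives $\mathbb E[\nu]=O(d\log d)$.

*Step 4: the remaining time.* By Proposition 6 and Markov's inequality,
$$\Pr(\zeta<T_{1/2})\le O(1/d)+\Pr(\nu\ge d^3)=O(1/d).$$
At time $\nu$ we have $k=O(\nu)$ and $|\log\sigma|=O(\nu+\log d)$. Unless the target has already been reached, (3) bounds the conditional expected remaining time by
$$O\big(d\log(d/\epsilon)+\nu+d^{3/2}\,\mathbf 1_{\{\zeta<T_{1/2}\}}\big).$$
Taking expectations gives $\mathbb E[T_\epsilon]=O(d\log(d/\epsilon))$. ∎
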